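\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ybar}{\overline{\mathcal{Y}}}
\newcommand{\Tsupp}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Consistency under Interval Privacy:\\ A Short Proof by Tilting the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under interval privacy, a data value is released only as a random range that contains it. The central theorem of Ding and Ding states that the population distribution survives this operation: under two conditions on the mechanism, the nonparametric maximum likelihood estimator is uniformly consistent almost surely. We give a short and elementary proof in the full generality of that theorem. Applying $\log x\le x-1$ to a slightly tilted likelihood ratio produces a bound that is linear in the unknown distribution, so that a one-dimensional Glivenko--Cantelli argument controls all the randomness. The proof needs no truncation, no lower bound on the estimator, and no general empirical process theory. It also covers approximate maximizers and shows that two of the original assumptions can be dropped.
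\end{abstract}

\begin{IEEEkeywords}
consistency, interval censoring, interval mechanism, interval privacy, nonparametric maximum likelihood.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

A privacy mechanism is useful only if something can still be learned from its output. Consider a respondent, Alice, with a sensitive value $Y$, and a collector, Bob, who wants to know how $Y$ is distributed in the population. In the interval privacy framework of Ding and Ding~\cite{DD}, Alice is shown a random partition of the real line and names the part that contains her value. The parts need not be intervals. Can Bob recover the distribution from many such answers?

The main estimation result of that framework~\cite[Theorem~7]{DD} says that he can, by using the nonparametric maximum likelihood estimator (NPMLE). Its proof starts from an optimality condition in which the estimator appears in a denominator. Passing to the limit then requires a truncation, a uniform lower bound on the estimated probabilities, and a grid approximation that is carried out in a supplement.

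We arrange the likelihood inequality so that the denominator is the \emph{true} probability of the reported range. This quantity does not depend on the estimator, and its reciprocal is automatically integrable. The estimator appears only in the numerator, and it appears linearly. This paper makes two contributions.
\begin{itemize}
\item We prove the consistency theorem from textbook facts. The statistical part of the argument is a single inequality, (\ref{eq_key}) below, followed by the strong law of large numbers. No lemma of~\cite{DD} and no general consistency theorem is used.
\item We obtain slightly more than the original statement. The estimator only has to match the likelihood of the truth asymptotically. Neither a density for the random anchors nor the first half of the Monotonicity condition is needed.
\end{itemize}

Section~\ref{sec_form} states the theorem, and Section~\ref{sec_steps} divides it into three lemmas. Section~\ref{sec_literature} compares the argument with earlier ones, and Section~\ref{sec_con} concludes. The Appendix contains the complete proofs.

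\section{Distribution Estimation from Interval-Private Data}\label{sec_form}

\subsection{Notation}

The raw value $Y$ lies in $\Y\subset\R$ and has cumulative distribution function (CDF) $F_Y$. The closure of $\Y$ is $\Ybar$. We identify a CDF $F$ with its probability measure, so that $F(S)$ is the mass of a Borel set $S$. We write $[1:m]=\{1,\ldots,m\}$, and $t^{(j)}$ for entry $j$ of $t\in\R^q$. For $K\subset[1:q]$, put
\[
t_K=\min_{j\in K}t^{(j)},\qquad t_\emptyset=\infty .
\]
The average over $n$ observations is denoted by $\E_n$.

\subsection{Mechanism, Conditions, and Theorem}

The definition and the two conditions below are those of~\cite[Subsection~III-C]{DD}.

\begin{definition}[Extended Interval Mechanism]
Fix positive integers $q$ and $m$. For every $t\in\R^q$, let $R_t^{(1)},\ldots,R_t^{(m)}$ be Borel sets, called ranges, that partition $\R$. The mechanism draws an anchor vector $T\in\R^q$ independently of $Y$ and releases $Z=[T,I]$, where $I$ is the index with $Y\in R_T^{(I)}$.
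\end{definition}

For $z=[t,i]$, let $S_z=R_t^{(i)}$ be the reported range. Given i.i.d.\ copies $Z_1,\ldots,Z_n$ of $Z$, an NPMLE is any CDF that maximizes
\[
\psi_n(F)=\E_n\log F(S_Z).
\]
Let $\Tsupp$ be the essential support of $T$, that is, the set of points all of whose neighborhoods have positive probability.

\smallskip
\noindent\textbf{Resolvability condition}: The law of $T$ is absolutely continuous, and every $y\in\Ybar$ has an open neighborhood $N(y)$ with the following property. Whenever $a<b$ lie in $N(y)$, one can find $t,t'\in\Tsupp$ and $k,\ell\in[1:m]$ for which $R_{t'}^{(\ell)}$ is the disjoint union of $R_t^{(k)}$ and $(a,b]$.

\smallskip
\noindent\textbf{Monotonicity condition}: For every CDF $F$, (a) each $F(R_t^{(i)})$ is monotone in each entry of $t$, and (b) there are continuous nondecreasing functions $G^{(1)},\ldots,G^{(q)}$ on $[0,1]$ such that
\begin{equation}\label{eq_mono}
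\bigl|F(R_t^{(i)})-F(R_s^{(i)})\bigr|\le\bigl|G^{(j)}(F(t^{(j)}))-G^{(j)}(F(s^{(j)}))\bigr|
\end{equation}
for all $i$ and $j$, whenever $s$ and $t$ agree outside entry $j$.

\begin{theorem}[Consistency]\label{thm_main}
Let $F_Y$ be continuous, and let the Resolvability and Monotonicity conditions hold. Let $\hat F_n$ be an NPMLE or, more generally, any sequence of CDFs with
\begin{equation}\label{eq_near}
\liminf_{n\to\infty}\bigl\{\psi_n(\hat F_n)-\psi_n(F_Y)\bigr\}\ge0\quad\text{almost surely}.
\end{equation}
Then $\sup_{y\in\R}|\hat F_n(y)-F_Y(y)|\to0$ almost surely.
\end{theorem}

An NPMLE satisfies (\ref{eq_near}) because $F_Y$ is one of its competitors. Hence Theorem~\ref{thm_main} contains~\cite[Theorem~7]{DD}.

\begin{remark}[Assumptions Actually Used]
The proof never uses the absolute continuity of $T$ or part (a) of Monotonicity. It uses part (b) only for point masses.
\end{remark}

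\section{Three Steps to Consistency}\label{sec_steps}

\subsection{Expansion of the Ranges}

For a point mass, (\ref{eq_mono}) says that a value $y$ can move to another range only when an anchor crosses it. The first lemma records this as a formula.

\begin{lemma}[Expansion]\label{lem_expand}
Under the Monotonicity condition, there are bounded Borel functions $c_{i,K}$ such that, for all $y$, $t$, and $i$,
\begin{equation}\label{eq_expand}
\one\{y\in R_t^{(i)}\}=\sum_{K\subset[1:q]}c_{i,K}(y)\,\one\{y\le t_K\}.
\end{equation}
\end{lemma}

For instance, the indicator of $(t^{(1)},t^{(2)}]$ is $\one\{y\le t_{\{2\}}\}-\one\{y\le t_{\{1,2\}}\}$. Each term of (\ref{eq_expand}) involves a single threshold, which makes both remaining steps one-dimensional. The formula also shows that the left side is jointly measurable in $(t,y)$.

\subsection{Tilting the Likelihood}

Let $Q_F$ be the law that $Z$ would have if $Y$ had CDF $F$:
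\[
Q_F(B)=\E\sum_{i=1}^m\one_B(T,i)\,F(R_T^{(i)}),\qquad B\subset\R^q\times[1:m]\ \text{Borel}.
\]

\begin{lemma}[Convergence of the Fitted Law]\label{lem_tilt}
If (\ref{eq_near}) and (\ref{eq_expand}) hold, then $Q_{\hat F_n}(B)\to Q_{F_Y}(B)$ almost surely for each Borel set $B$.
\end{lemma}

\begin{remark}[Interpretation of the Tilt]
Applied to the likelihood ratio $F(S_Z)/F_Y(S_Z)$, the inequality $\log x\le x-1$ gives a bound that is linear in $F$, but in the limit it says only that $0\le0$. We therefore multiply the ratio by $e^{\lambda}$ on $B$ before applying it. The logarithmic side gains $\lambda$ times the \emph{observed} frequency of $B$. The linear side gains $e^\lambda-1$ times the \emph{fitted} probability of $B$. Small values of $\lambda$ of both signs force the two to agree.
\end{remark}

\subsection{Recovering the Population Distribution}

The last step is deterministic.

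\begin{lemma}[Identification]\label{lem_identify}
Let $F_Y$ be continuous, and let (\ref{eq_expand}) and the Resolvability condition hold. Suppose that CDFs $F_n$ satisfy $Q_{F_n}(C\times\{i\})\to Q_{F_Y}(C\times\{i\})$ for every $i$ and every box $C\subset\R^q$ with rational corners. Then $F_n\to F_Y$ pointwise.
\end{lemma}

Two points need care at this level of generality. First, the hypothesis determines the limiting range probabilities only for almost every $t$, while the anchors supplied by Resolvability may lie in the exceptional set. We show that the errors at such anchors take only countably many values, and that this is enough. Second, weak convergence of $F_n$ does not imply convergence of the range probabilities, as the next example shows. For this reason we take limits term by term in (\ref{eq_expand}).

\begin{example}[Irregular Ranges]\label{eg_wild}
Let $T$ be standard Gaussian, and let the three ranges be $(-\infty,t]\cap\mathbb{Q}$, $(-\infty,t]\setminus\mathbb{Q}$, and $(t,\infty)$. Monotonicity holds with $G^{(1)}$ the identity, and the third range gives Resolvability. Yet there is no $t$ for which $F\mapsto F(R_t^{(1)})$ is weakly continuous.
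\end{example}

\section{Related Literature}\label{sec_literature}

\textit{Optimality conditions}.
The proof in~\cite{DD} extends the argument of Groeneboom and Wellner~\cite{GW} for interval censoring with one or two anchors. It studies the empirical mean of $F_Y(S_Z)/\hat F_n(S_Z)$. The truncation, the lower bound on $\hat F_n$, and the grid lemma~\cite[Lemma~2 and Section~S5]{DD} all serve to control this ratio, after which the equality case of the Cauchy--Schwarz inequality identifies the limit. Inequality (\ref{eq_key}) replaces all of these steps. We retain from those works the use of Helly's theorem, and from~\cite{DD} the idea of subtracting two ranges to isolate a short interval. The two points raised after Lemma~\ref{lem_identify} are not treated explicitly in~\cite{DD}.

\textit{Empirical processes}.
Van de Geer~\cite{vdG} derived Hellinger consistency from entropy conditions. The closest general result is due to van der Vaart and Wellner~\cite{vdVW}, who reproved a theorem of Schick and Yu~\cite{SY} and extended it to random partitions drawn from a Vapnik--Chervonenkis class. Together with Lemma~\ref{lem_expand}, their result could stand in for Lemma~\ref{lem_tilt}, and an identification step would still be required. That route needs a uniform law of large numbers for a nonlinear function of the likelihood ratio, which comes from their preservation theorem for Glivenko--Cantelli classes. Our passage from point masses to all CDFs is the familiar convex hull step of that literature. The tilt removes the nonlinear function, and with it the need for a preservation theorem or entropy bounds.

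\textit{Mixture models}.
The consistency proofs of Kiefer and Wolfowitz and of Pfanzagl~\cite{Pf}, in the streamlined form given by Chen~\cite{Chen}, cover a compactified space of mixing distributions by small neighborhoods. They assume that the likelihood is weakly continuous, which fails in Example~\ref{eg_wild}.

\textit{Convex duality}.
Bounding a logarithm by a tangent with a freely chosen weight is a standard device. It underlies the variational formula for the Kullback--Leibler divergence, as used by Nguyen, Wainwright, and Jordan~\cite{NWJ}, and Lindsay's dual description of the mixture NPMLE~\cite{Lindsay}. The other ingredients, namely the expansion of a function of finitely many bits and the intermediate value argument for functions with only upward jumps, are also classical. Our contribution is to combine them into a proof of Theorem~\ref{thm_main}. We are not aware of an earlier consistency proof for range data along these lines.

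\section{Conclusion and Further Remarks}\label{sec_con}

The consistency of the NPMLE under interval privacy follows from a linear bound on the likelihood and a deterministic identification argument. We close with two remarks.

1) \textit{Rates}: Lemma~\ref{lem_tilt} treats one set $B$ at a time. This suffices for uniform consistency of the CDF, but it does not provide the Hellinger rates that entropy methods can give.

2) \textit{Composition}: the composition property~\cite[Theorem~4]{DD} also has a direct proof. The leakage of a mechanism is $\E\{1-F_Y(S)\}$, where $S$ is the set of values compatible with its output. An ensemble of $k$ mechanisms has $S=S_1\cap\cdots\cap S_k$, and the union bound gives $1-F_Y(S)\le\sum_j\{1-F_Y(S_j)\}$. Taking expectations shows that leakage is subadditive.

\appendix

Besides the strong law of large numbers and basic measure theory, we use three classical facts.

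\smallskip
\noindent\textit{Helly's theorem}~\cite[Ch.~VIII]{Nat}. A sequence of functions on $[-\infty,\infty]$ that is uniformly bounded in value and in total variation has a subsequence that converges at every point. The limit has bounded variation, so it has one-sided limits and at most countably many discontinuities.

\smallskip
\noindent\textit{P\'olya's theorem}~\cite[Lemma~2.11]{vdV}. If CDFs converge pointwise to a continuous CDF, then they converge uniformly.

\smallskip
\noindent\textit{The Glivenko--Cantelli theorem with a weight}. For i.i.d.\ copies of $(W,X)$, where $W\ge0$ is integrable and $X\in(-\infty,\infty]$,
\begin{equation}\label{eq_GC}
\sup_{y\in\R}\bigl|(\E_n-\E)[W\one\{y\le X\}]\bigr|\to0\quad\text{almost surely}.
\end{equation}
The usual proof applies. Choose $-\infty=x_0<\cdots<x_M=\infty$ with $\E[W\one\{x_{k-1}<X<x_k\}]\le\varepsilon$ for each $k$. For $y\in(x_{k-1},x_k]$, the variable $W\one\{y\le X\}$ lies between $W\one\{x_k\le X\}$ and $W\one\{x_{k-1}<X\}$. The strong law for these $2M$ variables bounds the upper limit in (\ref{eq_GC}) by $\varepsilon$.

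\section*{Proof of Lemma~\ref{lem_expand}}

Let $F$ be the point mass at $y$, so that $F(R_t^{(i)})=\one\{y\in R_t^{(i)}\}$ and $F(t^{(j)})=\one\{y\le t^{(j)}\}$. By (\ref{eq_mono}), applied one entry at a time, $\one\{y\in R_t^{(i)}\}$ depends on $t$ only through the set $J=\{j:y\le t^{(j)}\}$. Call it $f_{i,J}(y)$. This function is Borel: on $(k,k+1]$ with $k\in\mathbb{Z}$, it is the indicator of $R_t^{(i)}$ for the vector $t$ that equals $k+1$ on $J$ and $k$ elsewhere. Put $c_{i,K}=\sum_{J\subset K}(-1)^{|K\setminus J|}f_{i,J}$. Inclusion--exclusion gives $f_{i,J}=\sum_{K\subset J}c_{i,K}$. This is (\ref{eq_expand}), since $K\subset\{j:y\le t^{(j)}\}$ means $y\le t_K$. \qed

\section*{Proof of Lemma~\ref{lem_tilt}}

Fix $B$ and $\lambda\ne0$. Define the weight
\[
w(z)=e^{\lambda\one_B(z)}/F_Y(S_z),
\]
with $w(z)=0$ if $F_Y(S_z)=0$. Given $T$, the answer $i$ has probability $F_Y(R_T^{(i)})$, which cancels the denominator. Hence $F_Y(S_Z)>0$ almost surely, $\E w(Z)\le me^{|\lambda|}$, and for every CDF $F$,
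\begin{equation}\label{eq_mean}
\E[w(Z)F(S_Z)]\le\E\sum_{i=1}^m e^{\lambda\one_B(T,i)}F(R_T^{(i)})=1+(e^\lambda-1)Q_F(B).
\end{equation}
By (\ref{eq_expand}), and by (\ref{eq_GC}) with $W=w(Z)\one\{I=i\}$ and $X=T_K$ for each $i$ and $K$,
\[
\eta_n:=\sup_{y\in\R}\bigl|(\E_n-\E)[w(Z)\one\{y\in S_Z\}]\bigr|\to0\quad\text{almost surely}.
\]
Integrating over $y$ with respect to $F$ gives $|(\E_n-\E)[w(Z)F(S_Z)]|\le\eta_n$ for all $F$ simultaneously. Therefore $\log x\le x-1$ and (\ref{eq_mean}) yield, for all $F$,
\begin{align}
\psi_n(F)-\psi_n(F_Y)+\lambda\,\E_n\one_B(Z)
&=\E_n\log[w(Z)F(S_Z)]\nonumber\\
&\le\E_n[w(Z)F(S_Z)]-1
\le(e^\lambda-1)Q_F(B)+\eta_n.\label{eq_key}
\end{align}
Take $F=\hat F_n$. By (\ref{eq_near}) and the strong law, almost surely,
\[
\lambda\,Q_{F_Y}(B)\le\liminf_{n\to\infty}\,(e^\lambda-1)Q_{\hat F_n}(B).
\]
Divide by $e^\lambda-1$ and let $\lambda\to0$ along $\pm1/k$. The positive values give $\liminf_n Q_{\hat F_n}(B)\ge Q_{F_Y}(B)$, and the negative values give $\limsup_n Q_{\hat F_n}(B)\le Q_{F_Y}(B)$. \qed

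\section*{Proof of Lemma~\ref{lem_identify}}

By Helly's theorem, every subsequence has a further subsequence along which the finitely many limits
\[
D(x)=\lim_n\{F_n(x)-F_Y(x)\},\qquad
D_{i,K}(x)=\lim_n\int_{\{y\le x\}}c_{i,K}(y)\,d(F_n-F_Y)(y)
\]
exist for all $x\le\infty$. It suffices to show that $D=0$. By (\ref{eq_expand}), for every $t$,
\[
d_i(t):=\lim_n\,(F_n-F_Y)(R_t^{(i)})=\sum_K D_{i,K}(t_K).
\]
The hypothesis and dominated convergence give $\E[\one_C(T)d_i(T)]=0$ for every rational box $C$. Hence $d_i(T)=0$ almost surely.

We first show that $D$ \emph{takes only countably many values on} $\Ybar$. Let $\Gamma$ be the additive group generated by all the one-sided jumps $D_{i,K}(x)-D_{i,K}(x\pm)$, $x\in\R$. This group is countable. Any $t\in\Tsupp$ is the limit of a sequence of points $s$ with $d_i(s)=0$. Thin this sequence so that, for each nonempty $K$, the sign of $s_K-t_K$ is constant. Then
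\[
d_i(t)=\lim_{s}\sum_K\{D_{i,K}(t_K)-D_{i,K}(s_K)\}\in\Gamma,
\]
since each term tends to zero or to a one-sided jump. For $y\in\Ybar$ and $a<b$ in $N(y)$, Resolvability now gives $D(b)-D(a)=d_\ell(t')-d_k(t)\in\Gamma$. So $D$ takes countably many values on each $N(y)$, and countably many of these open sets cover $\Ybar$.

Next we show that $D$ \emph{is nondecreasing}. Since $D+F_Y$ is nondecreasing and $F_Y$ is continuous, $D(x-)\le D(x)\le D(x+)$ for all real $x$. Suppose that $a<b$ and $D(a)>D(b)$. Given any $v$ with $D(a)>v>D(b)$, let
\[
x=\sup\{u\in[a,b]:D(u)\ge v\}.
\]
From $D(x-)\le D(x)$ we get $D(x)\ge v$. Thus $x<b$ and $D<v$ on $(x,b]$, and $D(x)\le D(x+)$ then gives $D(x)=v$. For every $u\in(x,b]$ we have $F_Y(u)-F_Y(x)\ge D(x)-D(u)>0$, so $x\in\Ybar$. Hence $D$ takes each of the uncountably many values $v$ on $\Ybar$, a contradiction.

Finally, $-F_Y\le D\le1-F_Y$. The nondecreasing function $D$ therefore has a nonnegative limit at $-\infty$ and a nonpositive limit at $+\infty$, so $D=0$. \qed

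\section*{Proof of Theorem~\ref{thm_main}}

Lemma~\ref{lem_expand} gives (\ref{eq_expand}). Apply Lemma~\ref{lem_tilt} to the countably many sets $C\times\{i\}$ with $C$ a rational box. Outside a single null set, the sequence $\hat F_n$ then satisfies the hypothesis of Lemma~\ref{lem_identify}, so it converges to $F_Y$ pointwise. By P\'olya's theorem, the convergence is uniform. \qed

\end{document}
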